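# Disutility Functions for Tractable Minimax Stochastic Linear Optimization with Random Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Doan, Natarajan, and Teo showed that the minimax two-stage stochastic linear optimization problem with random objective and known first and second moments is a semidefinite optimization problem (SDP) when the disutility function is piecewise linear. We determine how far this result extends. Fix a convex nondecreasing semialgebraic disutility function $U$ of at most quadratic growth, and assume that the recourse sets are nonempty and bounded and that the support is unrestricted. The problem has an exact polynomial-sized SDP formulation, with the moments entering only the objective, if and only if no osculating parabola of $U$ has its minimum above $\inf U$. The new tractable cases include the target semivariance, partial moments of rational order between one and two, and the one-sided Huber function. When the condition fails, as it does for the mean plus the target semivariance, exact formulations have superpolynomial size and solving the problem to high accuracy is NP-hard. Approximate SDP formulations exist in both cases.

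*Key words*: minimax stochastic optimization; moments; risk aversion; semidefinite optimization; extension complexity

## 1. Introduction.

We study the risk-averse minimax problem

$$Z=\min_{x\in X}\big(c'x+Z(x)\big),\qquad Z(x)=\sup_{P\in\mathcal P}\mathbb E_P\big[U(\mathcal Q(\tilde q,x))\big],\tag{1}$$

where

$$\mathcal Q(q,x)=\min_{w\in X(x)}q'w,\qquad X(x)=\{w\in\mathbb R^p: Ww=h-Tx,\ w\ge0\}.$$

The decision $x$ is taken in $X=\{x:Ax=b,\ x\ge 0\}$, and the recourse decision $w$ is taken after the cost vector $\tilde q$ has been observed. The class $\mathcal P$ contains all distributions on $\mathbb R^p$ with mean $\mu$ and second moment matrix $Q$. The disutility function $U$ expresses the attitude to risk.

Bertsimas et al. [2, Theorem 2.1] proved that for $U(t)=\max_k(\alpha_kt+\beta_k)$ with $\alpha_k\ge0$, problem (1) is an SDP with one copy of the recourse variables for each linear piece. Related tractability results cover integrands that are maxima of finitely many concave functions (see Delage and Ye [4] and the survey of Kuhn et al. [12]), more general ambiguity sets (see Wiesemann et al. [24]), and maxima of explicitly listed quadratics (see Unluturk et al. [23]). Two-stage models with binary recourse and with Wasserstein ambiguity are treated in Hanasusanto et al. [9] and Hanasusanto and Kuhn [8]. For nonlinear utilities in single-stage problems, see Popescu [18] and Chen et al. [3].

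These results do not settle (1) for a curved disutility function. For $U(t)=t_+^2$, where $t_+=\max(t,0)$, the integrand can grow quadratically, and it is then not a finite maximum of concave functions. It is a minimum over the vertices of $X(x)$, which may be exponentially many. We are not aware of an earlier exact polynomial-sized formulation, or an earlier hardness result, for (1) with a curved $U$.

### 1.1. Contributions and paper outline.

The following assumptions are in force throughout.

**Assumption 1.** *The set $X$, and the set $X(x)$ for every $x\in X$, are nonempty and bounded.*

**Assumption 2.** *The covariance matrix $\Sigma=Q-\mu\mu'$ is positive definite.*

**Assumption 3.** *The function $U:\mathbb R\to\mathbb R$ is convex, nondecreasing, and nonconstant, with $U(t)=O(t^2)$ as $t\to\infty$. It is three times continuously differentiable outside a finite set, whose complement we call the smooth points.*

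Assumption 1 is what the proof of [2, Theorem 2.1] uses about the recourse. The smoothness in Assumption 3 is automatic when $U$ is semialgebraic, that is, when its graph is defined by finitely many polynomial inequalities. We regard $U$ as fixed and write $u_0=\inf U\in[-\infty,\infty)$. Tractability is decided by the condition

$$U(t)-\frac{U'(t)^2}{2U''(t)}\le u_0\quad\text{at every smooth point with }U''(t)>0.\tag{C}$$

The left-hand side is the minimum value of the osculating parabola at $t$. If $u_0=-\infty$, then (C) says that $U$ is piecewise linear. If $u_0$ is finite, it says that $\sqrt{U-u_0}$ is piecewise concave.

Our results are as follows.

1. In §2, we show that under (C), problem (1) has an exact convex formulation with one copy of the recourse variables for each interval between kinks of $U$. For semialgebraic $U$ this is a polynomial-sized SDP. If $U$ is semialgebraic with rational coefficients, (1) can be solved to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. This extends [2, Theorem 2.1] to curved disutility functions.

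2. In §3, we show that no further extension is possible. If (C) fails, computing $Z(x)$ to an accuracy given in binary is NP-hard. Moreover, there are recourse sets in $\mathbb R^p$ for which every exact SDP formulation, with the moments entering only the objective, has size $2^{\Omega(p^{2/13})}$. This size bound needs no complexity assumption.

3. In §4, we classify some common risk criteria. We also derive approximate SDP formulations for every semialgebraic $U$.

## 2. Tractable disutility functions.

For a quadratic $g(q)=q'Yq+y'q+y_0$, write $\langle g\rangle=Q\cdot Y+\mu'y+y_0$ for its expectation under any $P\in\mathcal P$. Call $g$ a *majorant* of a function if it is pointwise at least that function. Under Assumption 2, moment duality (see Isii [10]) gives

$$Z(x)=\min\{\langle g\rangle: g\text{ is a majorant of }U(\mathcal Q(\cdot,x))\}.\tag{2}$$

Every such majorant has $Y\succeq0$, because $U(\mathcal Q(q,x))$ is bounded below by a constant multiple of $-(1+\|q\|)$.

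Remove from the open interval $\{t:U(t)>u_0\}$ the points where $U$ is not differentiable. What remains is a union of open intervals $I_1,\dots,I_K$, on each of which $U'$ is continuous and positive. Define

$$U_k(s)=\max\Big\{u_0,\ \sup_{t\in I_k}\big(U(t)+U'(t)(s-t)\big)\Big\}.\tag{3}$$

Thus $U_k$ agrees with $U$ on $I_k$, continues along the one-sided tangents at the ends of $I_k$, and is truncated below at $u_0$. Each $U_k$ is convex and nondecreasing, and $U=\max_kU_k$.

### 2.1. Semidefinite optimization formulation.

The proof in [2] uses a minimax theorem to attach one recourse vector to each slope of $U$. A curved function has infinitely many slopes. We show that under (C) a single vector serves all the slopes on $I_k$. The idea is to apply the inverse of $U_k$ to the majorant before using the minimax theorem.

**Lemma 2.1.** *Suppose (C) holds, and let $g$ be a majorant of $U(\mathcal Q(\cdot,x))$. For each $k$ there is $w_k\in X(x)$ such that $g(q)\ge U_k(q'w_k)$ for all $q$.*

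*Proof.* We construct a convex function $G:\mathbb R^p\to\mathbb R$ such that, for all $q$ and $s$,

$$g(q)\ge U_k(s)\iff G(q)\ge s.\tag{4}$$

If $u_0=-\infty$, then (C) gives $U_k(s)=\alpha s+\beta$ with $\alpha>0$, and we take $G=(g-\beta)/\alpha$.

Suppose $u_0$ is finite. On the interval $J=\{s:U_k(s)>u_0\}$, the function $\phi=\sqrt{U_k-u_0}$ is continuously differentiable with $\phi'>0$. Except at finitely many points,

$$\phi''=\frac{2U_k''\,(U_k-u_0)-(U_k')^2}{4(U_k-u_0)^{3/2}}\le0.$$

The inequality follows from (C) on $I_k$ and from $U_k''=0$ on the rest of $J$. Hence $\phi$ is concave on $J$. It is positive and lies below a tangent line of positive slope, so $J=(s_k,\infty)$ with $s_k$ finite.

It follows that $\phi$ maps $[s_k,\infty)$ onto $[0,\infty)$ and that its inverse $H$ is convex and increasing. For $r\ge0$, we have $U_k(s)\le u_0+r^2$ if and only if $s\le H(r)$. The quadratic $g-u_0$ is nonnegative on $\mathbb R^p$, so $\sqrt{g-u_0}$ is the Euclidean norm of an affine map and is convex. Therefore $G=H(\sqrt{g-u_0})$ is convex and satisfies (4).

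In both cases, $g(q)\ge U_k(\mathcal Q(q,x))$ and (4) give

$$\inf_q\ \max_{w\in X(x)}\big(G(q)-q'w\big)\ge0.$$

The function is convex in $q$ and linear in $w$, and $X(x)$ is compact and convex. By Sion's theorem [22], some $w_k\in X(x)$ satisfies $G(q)\ge q'w_k$ for all $q$. Applying (4) again completes the proof. □

The constraint in Lemma 2.1 can be expressed through a convex set in $\mathbb R^3$ that depends only on $U$:

$$\mathcal C_k=\Big\{(\tau,\theta,\sigma):\ \sigma\ge u_0,\ \ \sigma\ge U(t)+U'(t)(\tau-t)+\tfrac14\theta\,U'(t)^2\ \ \forall t\in I_k\Big\}.$$

**Theorem 2.1.** *Suppose (C) holds. Then $Z$ equals the value of the convex problem*

$$\begin{aligned}\inf\quad&c'x+Q\cdot Y+\mu'y+y_0\\ \text{s.t.}\quad&\begin{pmatrix}Y&\frac12y&w_k\\ \frac12y'&y_0-\sigma_k&-\tau_k\\ w_k'&-\tau_k&\theta_k\end{pmatrix}\succeq0,\quad(\tau_k,\theta_k,\sigma_k)\in\mathcal C_k,\quad k=1,\dots,K,\\ &Ww_k+Tx=h,\quad w_k\ge0,\quad k=1,\dots,K,\\ &Ax=b,\quad x\ge0.\end{aligned}\tag{5}$$

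*For each fixed $x\in X$, the infimum over the other variables is $c'x+Z(x)$. If $U$ is semialgebraic, each $\mathcal C_k$ has a semidefinite representation depending only on $U$, and (5) is a polynomial-sized SDP.*

*Proof.* Take a feasible solution and let $g$ be the quadratic with coefficients $(Y,y,y_0)$. Evaluating the $k$th matrix as a quadratic form at $(q,1,-\alpha/2)$ gives

$$g(q)\ge\sigma_k+\alpha(q'w_k-\tau_k)-\tfrac14\theta_k\alpha^2.$$

For $\alpha=0$ this gives $g(q)\ge u_0$. For $\alpha=U'(t)$ with $t\in I_k$, it gives $g(q)\ge U(t)+U'(t)(q'w_k-t)$. Thus $g(q)\ge U_k(q'w_k)\ge U_k(\mathcal Q(q,x))$ for every $k$, and so $\langle g\rangle\ge Z(x)$.

Conversely, take an optimal $g$ in (2) and the vectors $w_k$ of Lemma 2.1. Replace $Y$ by $Y+\epsilon I$. This preserves $g(q)\ge U_k(q'w_k)$, makes $Y$ positive definite, and raises $\langle g\rangle$ by $\epsilon\operatorname{tr}Q$. Set

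$$\sigma_k=y_0-\tfrac14y'Y^{-1}y,\qquad\tau_k=-\tfrac12y'Y^{-1}w_k,\qquad\theta_k=w_k'Y^{-1}w_k.$$

The Schur complement of $Y$ in the $k$th matrix is zero, so the matrix is positive semidefinite. Furthermore,

$$\min_q\big(g(q)-\alpha q'w_k\big)=\sigma_k-\alpha\tau_k-\tfrac14\theta_k\alpha^2.$$

By (3), the left-hand side is at least $u_0$ for $\alpha=0$, and at least $U(t)-tU'(t)$ for $\alpha=U'(t)$ with $t\in I_k$. Hence $(\tau_k,\theta_k,\sigma_k)\in\mathcal C_k$. Letting $\epsilon\downarrow0$ proves the equality.

Finally, the second constraint in $\mathcal C_k$ says that the affine function $\xi\mapsto\sigma-\tau\xi_1-\theta\xi_2/4-\xi_3$ is nonnegative on

$$\{(U'(t),\ U'(t)^2,\ U(t)-tU'(t)):t\in I_k\}.$$

For semialgebraic $U$, this is a semialgebraic set of dimension at most one. Scheiderer [20] proved that the closed convex hull of any such set has a semidefinite representation. The set of affine functions that are nonnegative on a semidefinitely representable set also has one (see Scheiderer [21]). □

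For piecewise polynomial $U$, the representation of $\mathcal C_k$ is explicit, since it only requires univariate polynomials to be nonnegative on intervals (see Nesterov [15]). For a linear piece with slope $\alpha_k$, restricting the quadratic form to the vectors $(q,1,-\alpha_k/2)$ recovers the corresponding constraint of [2].

### 2.2. Polynomial-time solution.

Lemma 2.1 also shows that $K$ recourse decisions, all chosen in the first stage, determine the optimal value. Define

$$F(w_1,\dots,w_K)=\sup_{P\in\mathcal P}\mathbb E_P\Big[\max_kU_k(\tilde q'w_k)\Big].$$

**Theorem 2.2.** *Suppose (C) holds. Then*

$$Z(x)=\min_{w_1,\dots,w_K\in X(x)}F(w_1,\dots,w_K).\tag{6}$$

*If $U$ is semialgebraic with rational coefficients and the data are rational, an $\epsilon$-optimal $x\in X$ and an $\epsilon$-approximation of $Z$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

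*Proof.* For feasible $w_k$, we have $U(\mathcal Q(q,x))\le\max_kU_k(q'w_k)$, so $F\ge Z(x)$. For the vectors that Lemma 2.1 gives for an optimal $g$ in (2), we have $F\le\langle g\rangle=Z(x)$. This proves (6).

The function $F$ is finite and convex on $\mathbb R^{pK}$. To evaluate it, let $V=(w_1,\dots,w_K)$ and $S=V'\Sigma V$. We use the projection property of Popescu [18] in vector form: every random vector $\tilde\zeta$ with mean $V'\mu$ and covariance $S$ is distributed as $V'\tilde q$ for some $P\in\mathcal P$. Indeed, take

$$\tilde q=\mu+\Sigma VS^{\dagger}(\tilde\zeta-V'\mu)+\tilde e,$$

where $S^\dagger$ is the pseudoinverse and $\tilde e$ is an independent centered normal vector with covariance $\Sigma-\Sigma VS^\dagger V'\Sigma$. Consequently $F=\Psi(V'\mu,S)$, where $\Psi$ is the supremum of $\mathbb E[\max_kU_k(\tilde\zeta_k)]$ over distributions on $\mathbb R^K$ with the given mean and covariance.

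By Richter's theorem [19], this supremum can be restricted to distributions whose number of atoms is bounded in terms of $K$. Quantifier elimination then expresses the relation $\Psi\le v$ by a fixed Boolean combination of polynomial inequalities with rational coefficients. Also, $|\Psi|=O(1+\|V'\mu\|^2+\operatorname{tr}S)$. Bisection therefore evaluates $F$ in time polynomial in the length of its argument and the number of digits required.

It remains to minimize $c'x+F$ over a rational polytope, which we parametrize within its affine hull. A convex function with such an evaluation oracle can be weakly minimized over a centered convex body in polynomial time (see Grötschel et al. [7, Theorem 4.3.13]). The bound on $\Psi$ and convexity give a Lipschitz constant of polynomial length on a neighborhood of the polytope. Moving the weak solution slightly toward the center thus makes it feasible and $\epsilon$-optimal. □

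## 3. Complexity when the condition fails.

In this section, (C) fails. We use a problem with no first-stage decision, in which the recourse selects the cheaper of two options for each of $m$ items:

$$\mathcal Q_m(q)=\min\{q'w:\ w_{2j-1}+w_{2j}=1\ \forall j,\ w\ge0\}=\sum_{j=1}^m\min(q_{2j-1},q_{2j}).$$

Let $Z_m(\mu,Q)$ be the worst-case expectation of $U(\mathcal Q_m(\tilde q))$, and let $p=2m$. It is convenient to allow singular covariance matrices during the construction. The next lemma restores Assumption 2.

**Lemma 3.1.** *There is a constant $L$, depending only on $U$, such that for $Q\succeq\mu\mu'$ and $0<\epsilon\le1$,*

$$|Z_m(\mu,Q+\epsilon I)-Z_m(\mu,Q)|\le Lp^2\big(1+\sqrt{\operatorname{tr}Q}\big)\sqrt\epsilon.$$

*Proof.* A vector with covariance $\Sigma$ can be converted to one with covariance $\Sigma+\epsilon I$ by adding independent normal noise. The reverse conversion is $q\mapsto\mu+\Sigma^{1/2}(\Sigma+\epsilon I)^{-1/2}(q-\mu)$. Both preserve the mean and have mean squared displacement at most $p\epsilon$.

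The function $\mathcal Q_m$ is $\sqrt p$-Lipschitz and vanishes at zero. Assumption 3 gives $|U(s)-U(t)|\le L_0(1+|s|+|t|)|s-t|$ for some constant $L_0$. The Cauchy–Schwarz inequality yields the claim with $L=2L_0$. □

### 3.1. Embedding the correlation polytope.

We construct a second-stage cost whose disutility almost touches a quadratic majorant at the points of $\{0,1\}^n$ and falls below it elsewhere. The use of geometric weights and linearized products comes from the hardness proofs for low-rank quadratic optimization of Pardalos and Vavasis [16] and Matsui [14]. Here we must also control the function on all of $\mathbb R^n$, which is where the failure of (C) is needed.

Condition (C) is violated on an open set, so we may choose a rational smooth point $t_0$ that violates it. Convexity and monotonicity give $U'(t_0)>0$. For a small rational $\lambda\in(0,1]$, the number $\gamma=\frac12U''(t_0)-\lambda U'(t_0)$ is positive and the parabola

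$$\pi(u)=U(t_0)+U'(t_0)u+\gamma u^2$$

has minimum value $\pi_{\min}>u_0$. Fix $t_1<t_0$ with $\kappa:=\pi_{\min}-U(t_1)>0$.

Let $a_i=9^{-i}$ for $i=1,\dots,n$, and let $R_i=\sum_{j>i}a_j\le a_i/8$. For $z\in\mathbb R^n$, define $r_i(z)=\sum_{j>i}a_jz_j$ and

$$\ell(z)=\sum_ia_iz_i,\qquad s(z)=\sum_ia_i^2z_i+2\sum_{i<n}a_i\big(r_i(z)-R_i(1-z_i)\big)_+.$$

Let $D(z)$ and $\Delta(z)$ be the $\ell_1$ distances from $z$ to $[0,1]^n$ and to $\{0,1\}^n$, respectively. For $\delta>0$, put

$$f_\delta(z)=t_0+\delta\ell(z)-\lambda\delta^2s(z)-D(z),\qquad g_\delta(z)=\pi(\delta\ell(z)).$$

Since $-D(z)=\sum_i[\min(0,z_i)+\min(0,1-z_i)]$, the function $f_\delta$ is a sum of $3n$ minima of two affine functions. One of them is its affine part, $n-1$ come from $s$, and $2n$ come from $D$. Thus

$$f_\delta(z)=\mathcal Q_{3n}(q_\delta(z))$$

for an injective affine map $q_\delta$, which is rational when $\delta$ is.

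Suppose $\tilde z$ has mean $\nu$ and second moment matrix $R$. A distribution with the same first two moments as $q_\delta(\tilde z)$ is supported on the range of $q_\delta$. The value of $Z_{3n}$ at these moments is therefore

$$Z^\delta(\nu,R)=\sup\big\{\mathbb E[U(f_\delta(\tilde z))]:\ \mathbb E[\tilde z]=\nu,\ \mathbb E[\tilde z\tilde z']=R\big\}.\tag{7}$$

**Lemma 3.2.** *There are positive constants $c_0,C_0,\delta_0$, depending only on $U$, such that for all $n$ and $0<\delta\le\delta_0$,*

$$|g_\delta(z)-U(f_\delta(z))|\le C_0\delta^3\qquad\forall z\in\{0,1\}^n,\tag{8}$$

$$g_\delta(z)-U(f_\delta(z))\ge c_0\,81^{-n}\delta^2\min(1,\Delta(z))-C_0\delta^3\qquad\forall z\in\mathbb R^n.\tag{9}$$

*Proof.* First let $z\in[0,1]^n$, and put $e_i=\min(z_i,1-z_i)$. Expanding $\ell^2$ gives

$$s-\ell^2=\sum_ia_i^2z_i(1-z_i)-2\sum_{i<n}a_i\min\{z_ir_i,\ (1-z_i)(R_i-r_i)\}.$$

The $i$th minimum lies in $[0,R_ie_i]$, and $z_i(1-z_i)\ge e_i/2$. Hence $s=\ell^2$ on $\{0,1\}^n$, and on the cube

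$$s-\ell^2\ge\tfrac14\sum_ia_i^2e_i\ge\tfrac14\,81^{-n}\Delta(z).$$

Both $\ell$ and $s$ take values in $[0,1]$ on the cube. Taylor's formula at $t_0$ therefore gives, uniformly in $n$ and $z\in[0,1]^n$,

$$g_\delta(z)-U(f_\delta(z))=\lambda U'(t_0)\,\delta^2\big(s(z)-\ell(z)^2\big)+O(\delta^3).\tag{10}$$

This proves (8), and it proves (9) on the cube.

For general $z$, let $\bar z$ be the nearest point of the cube, and write $D=D(z)$ and $\bar t=f_\delta(\bar z)$. Then $\Delta(z)=\Delta(\bar z)+D$. The functions $\ell$ and $s$ are 1-Lipschitz in the $\ell_1$ norm, so for $\delta\le1/4$,

$$f_\delta(z)\le\bar t-D/2.$$

Set $D_0=2(t_0+1-t_1)$, so that $\bar t-D_0/2\le t_1$.

If $D\ge D_0$, then $U(f_\delta(z))\le U(t_1)=\pi_{\min}-\kappa\le g_\delta(z)-\kappa$.

Now let $D<D_0$. For small $\delta$ we have $U(\bar t)\ge\pi_{\min}$, because $U(t_0)>\pi_{\min}$. Convexity and monotonicity of $U$ give

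$$U(f_\delta(z))\le\Big(1-\frac D{D_0}\Big)U(\bar t)+\frac D{D_0}U(t_1)\le U(\bar t)-\frac{\kappa D}{D_0}.$$

For small $\delta$, convexity of $\pi$ gives

$$g_\delta(z)\ge g_\delta(\bar z)-(U'(t_0)+2\gamma)\,\delta D\ge g_\delta(\bar z)-\frac{\kappa D}{2D_0}.$$

Combining these two bounds with (10) at $\bar z$ proves (9), with $c_0=\min\{\lambda U'(t_0)/4,\ \kappa/(2D_0),\ \kappa\}$. □

The correlation polytope $\mathrm{COR}_n=\operatorname{conv}\{zz':z\in\{0,1\}^n\}$ has full dimension $d=n(n+1)/2$ in the space of symmetric matrices. Each facet corresponds to a *facet polynomial*

$$\psi(z)=\psi_0+\sum_i\psi_iz_i+\sum_{i<j}\psi_{ij}z_iz_j$$

that is nonnegative on $\{0,1\}^n$. By Cramer's rule, its coefficients can be taken to be integers of absolute value at most $B=d!$. Put $\eta=c_0\,81^{-n}/(2n^2B)$.

**Lemma 3.3.** *For every facet polynomial $\psi$ and $0<\delta\le\delta_0$, the quadratic*

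$$g_{\delta,\psi}(z)=g_\delta(z)+C_0\delta^3+\eta\delta^2\Big(\psi(z)+nB\sum_i(z_i^2-z_i)\Big)$$

*is a majorant of $U\circ f_\delta$ on $\mathbb R^n$.*

*Proof.* Let $\hat\psi$ be the expression in parentheses, and write $z=v+e$ with $v$ a nearest point of $\{0,1\}^n$. We have $\hat\psi(v)\ge0$ and $|\partial_i\hat\psi(v)|\le2nB$. The quadratic part of $\hat\psi$, evaluated at $e$, is at least $\frac12nB\|e\|^2$. Hence

$$\hat\psi(z)\ge\sum_i\big(-2nB|e_i|+\tfrac12nBe_i^2\big)\ge-2nB\sum_i\min(1,|e_i|)\ge-2n^2B\min(1,\Delta(z)).$$

The claim now follows from (9). □

### 3.2. NP-hardness.

**Theorem 3.1.** *Suppose (C) fails. Given $m$, rational moments with $Q\succ\mu\mu'$, and a rational $\epsilon>0$ in binary, computing $Z_m(\mu,Q)$ to within $\epsilon$ is NP-hard under polynomial-time Turing reductions.*

*Proof.* Deciding whether a rational symmetric matrix $R$ belongs to $\mathrm{COR}_n$ is NP-complete (see Pitowsky [17]). Let $\nu=\operatorname{diag}(R)$, and let $N_R$ be a common denominator of the entries of $R$. We may assume $R\succeq\nu\nu'$, since otherwise the answer is no. Under the moments $(\nu,R)$, the expectation of $g_\delta$ is

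$$\bar g=U(t_0)+U'(t_0)\,\delta\,a'\nu+\gamma\delta^2a'Ra.$$

If $R\in\mathrm{COR}_n$, some distribution on $\{0,1\}^n$ has these moments, and (8) gives

$$Z^\delta(\nu,R)\ge\bar g-C_0\delta^3.$$

Otherwise, some facet polynomial $\psi$ has negative expectation under $(\nu,R)$, and this expectation is at most $-1/N_R$. Each $z_i^2-z_i$ has expectation zero, so Lemma 3.3 gives

$$Z^\delta(\nu,R)\le\bar g+C_0\delta^3-\eta\delta^2/N_R.$$

Choose a rational $\delta\le\min\{\delta_0,\ \eta/(4C_0N_R)\}$ of polynomial length. The two bounds then differ by at least $\eta\delta^2/(2N_R)$, whose reciprocal has polynomial length. By (7) and Lemma 3.1, one evaluation of $Z_{3n}$, at moments of polynomial length satisfying Assumption 2, determines $Z^\delta(\nu,R)$ to the accuracy needed.

It remains to compute $\bar g$ to polynomially many digits. By Lemma 3.1, evaluating $Z_1$ at mean $(t,t)$ and a small covariance gives $U(t)$ to any required accuracy. Since $U$ is three times continuously differentiable near $t_0$, finite differences give $k$ digits of $U'(t_0)$ and $U''(t_0)$ from $O(k)$ digits of a few such values. □

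### 3.3. Size of semidefinite formulations.

A *semidefinite formulation of $Z_m$ of size $N$* consists of two affine maps on some Euclidean space. The map $v\mapsto M(v)$ takes values in the symmetric matrices of order $N$, the map $v\mapsto g_v$ takes values in the quadratics, and

$$Z_m(\mu,Q)=\inf\{\langle g_v\rangle:M(v)\succeq0\}\qquad\text{whenever }Q\succ\mu\mu'.\tag{11}$$

Arbitrary real coefficients and any number of variables are allowed. Linear equations can be eliminated, and linear inequalities count as diagonal blocks. The formulation in [2] and, for semialgebraic $U$, formulation (5) are of this type.

The *positive semidefinite (psd) rank* of a nonnegative matrix is the least $k$ such that its entries can be written as $A_i\cdot B_j$ with psd matrices $A_i,B_j$ of order $k$. Let $\rho_n$ be the psd rank of the slack matrix $(\psi(z))_{\psi,z}$, indexed by the facet polynomials and the points $z\in\{0,1\}^n$. We use two published facts:

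- $\rho_n\ge2^{\Omega(n^{2/13})}$ (Lee et al. [13, Theorem 1.1 and Proposition 1.10]).
- The matrices of given dimensions with psd rank at most $k$ form a closed set (Fawzi et al. [5, Theorem 2.12]).

**Theorem 3.2.** *Suppose (C) fails. Every semidefinite formulation of $Z_{3n}$ has size at least $\rho_n-n-2=2^{\Omega(n^{2/13})}$.*

*Proof.* Take a formulation of size $N$, and call $v$ feasible if $M(v)\succeq0$. We first extend (11) to singular covariance matrices. Applying (11) at $Q+\epsilon I$ and using Lemma 3.1 shows that $\langle g_v\rangle\ge Z_{3n}(\mu,Q)$ for all feasible $v$ and all $Q\succeq\mu\mu'$. Taking point masses shows that each such $g_v$ is a majorant of $U\circ\mathcal Q_{3n}$, and is therefore convex. Hence $\langle g_v\rangle$ does not decrease when $Q$ is replaced by $Q+\epsilon I$, and Lemma 3.1 gives the reverse inequality for the infimum.

Fix $\delta\le\delta_0$, and let $\mathcal S=\{g_v\circ q_\delta:v\text{ feasible}\}$. This is a convex set of majorants of $U\circ f_\delta$. By (7), the infimum of the expectation over $\mathcal S$ is $Z^\delta(\nu,R)$ for every $R\succeq\nu\nu'$. Identify quadratics on $\mathbb R^n$ with symmetric matrices of order $n+1$, and let $\mathcal N$ be the cone of nonnegative quadratics, which is the psd cone.

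We claim that every quadratic majorant $g$ of $U\circ f_\delta$ lies in the closure of $\mathcal S+\mathcal N$. If not, some matrix $E$ satisfies

$$E\cdot g<\inf\{E\cdot\hat g:\hat g\in\mathcal S+\mathcal N\},$$

and necessarily $E\succeq0$. The infimum of $I\cdot\hat g$ over $\mathcal S$ is the finite number $Z^\delta(0,I)$, so the strict inequality survives adding a small multiple of $I$ to $E$. After scaling, $E$ is the moment matrix of some $(\nu,R)$. The expectation of $g$ is then smaller than $Z^\delta(\nu,R)$, which is impossible for a majorant.

Next we use the factorization argument of Gouveia et al. [6]. For each $z\in\{0,1\}^n$, the affine function $v\mapsto g_v(q_\delta(z))-U(f_\delta(z))$ is nonnegative on the feasible set. Restrict $M$ to the smallest face of the psd cone containing all feasible values $M(v)$, so that Slater's condition holds. Semidefinite duality then gives $\Lambda_z\succeq0$ and $\omega_z\ge0$ such that this function equals $M(v)\cdot\Lambda_z+\omega_z$ for all feasible $v$.

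For $\hat g=g_v\circ q_\delta+G$ with $G\in\mathcal N$, it follows that

$$\hat g(z)-U(f_\delta(z))=\operatorname{diag}\big(M(v),1,G\big)\cdot\operatorname{diag}\Big(\Lambda_z,\ \omega_z,\ \tbinom z1\tbinom z1'\Big).$$

These factors have order $N+n+2$. By the claim, Lemma 3.3, and closedness, the matrix with entries $g_{\delta,\psi}(z)-U(f_\delta(z))$ has psd rank at most $N+n+2$.

By (8), these entries equal $\eta\delta^2\psi(z)+O(\delta^3)$. Divide by $\eta\delta^2$ and let $\delta\downarrow0$, noting that neither $\eta$ nor $N$ depends on $\delta$. Closedness gives $\rho_n\le N+n+2$. □

Any stronger bound on $\rho_n$ carries over directly; see Kothari and Lin [11] for recent progress on semidefinite lower bounds. Combining §2 and §3 gives the classification.

**Corollary 3.1.** *Let $U$ be semialgebraic and satisfy Assumption 3. Problem (1) has exact polynomial-sized semidefinite formulations, with the moments entering only the objective, if and only if (C) holds. If $U$ has rational coefficients and $\mathrm P\ne\mathrm{NP}$, then (C) is also necessary and sufficient for computing $Z$ to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

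## 4. Examples and approximation.

### 4.1. Common risk criteria.

Table 1 applies (C) to several disutility functions. In each tractable case listed there, $K=1$. By (6), fixing the recourse decision in the first stage then loses nothing in the worst case.

**Table 1.** Classification of disutility functions, with $\alpha>0$ and $\beta<0$.

| $U(t)$ | Condition (C) |
|---|---|
| $t_+^r$ with $1\le r\le2$ | holds |
| $t_++\alpha t_+^2$ | holds |
| $t_+^2$ for $t\le1$, and $2t-1$ for $t>1$ | holds |
| $\max\{t+\alpha t_+^2,\ \beta\}$ | holds if and only if $\beta\ge-1/(4\alpha)$ |
| $t+\alpha t_+^2$ | fails at every $t>0$ |
| $t_+^2+(t-1)_+^2$ | fails at every $t>1$ |
| $\log(1+e^t)$ | fails, for example at $t=0$ |

For the target semivariance $U(t)=(t-t^*)_+^2$, the formulation simplifies further. Over scalar random variables with mean $\bar\zeta$ and variance $v$, the supremum of $\mathbb E[(\tilde\zeta-t^*)_+^2]$ is $v+(\bar\zeta-t^*)_+^2$ (see Chen et al. [3]). By Theorem 2.2, the two-stage minimax problem is the convex quadratic problem

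$$\min_{x\in X,\ w\in X(x)}\ c'x+w'\Sigma w+(\mu'w-t^*)_+^2.$$

The same formula handles the optimized certainty equivalent (see Ben-Tal and Teboulle [1]) with $U(t)=\frac12((1+t)_+^2-1)$. Minimizing over the sure payment gives

$$\min_{x\in X,\ v\in\mathbb R}\Big(c'x+v+\sup_{P\in\mathcal P}\mathbb E_P[U(\mathcal Q(\tilde q,x)-v)]\Big)=\min_{x\in X,\ w\in X(x)}\Big(c'x+\mu'w+\tfrac12w'\Sigma w\Big).$$

### 4.2. Approximate formulations.

The lower bounds in §3 concern exact formulations and high accuracy. Theorem 2.1 also yields approximate formulations when (C) fails. Let $\bar w$ be the maximum of $\|w\|$ over $x\in X$ and $w\in X(x)$.

**Proposition 4.1.** *Let $U$ be semialgebraic and $0<\epsilon<1/2$. There is an SDP of the form (5), with $K=O(\epsilon^{-1/2}\log(1/\epsilon))$ and sets $\mathcal C_k$ of bounded representation size, whose value is within $2\epsilon(1+\bar w^2\operatorname{tr}Q)$ of $Z$. The implied constant depends only on $U$.*

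*Proof.* Let $\alpha=\lim_{t\to\infty}U(t)/t^2$. The semialgebraic function $U(t)-\alpha t_+^2$ is $o(t^2)$ in both directions, so its absolute value is at most $C(1+|t|)^{2-\omega}$ for some $C$ and $\omega\in(0,1]$. Choose $t_\epsilon\ge1$, polynomially bounded in $1/\epsilon$, with $C(1+t_\epsilon)^{2-\omega}\le\epsilon t_\epsilon^2$. Then $\varphi(t)=\alpha t_+^2-\epsilon t_\epsilon^2$ satisfies $\varphi\le U$ for $|t|\le t_\epsilon$, and $|\varphi-U|\le2\epsilon t^2$ for $|t|\ge t_\epsilon$.

Cover $[-t_\epsilon,t_\epsilon]$ by $[-1,1]$ and $O(\log(1/\epsilon))$ intervals $\pm[2^j,2^{j+1}]$. On an interval of scale $2^j$, the length and the variation of the slope of $U$ are both $O(2^j)$. We can cut it into $O(\epsilon^{-1/2})$ open subintervals on which both are at most $\sqrt\epsilon\,2^j$. One supporting line on each subinterval then approximates $U$ there to within $\epsilon(1+t^2)$.

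Let $\hat U$ be the maximum of $\varphi$, these lines, and one further supporting line of positive slope. Then $|\hat U-U|\le2\epsilon(1+t^2)$ everywhere, and $\hat U$ has $O(\epsilon^{-1/2}\log(1/\epsilon))$ linear or quadratic pieces. Wherever $\hat U''>0$, the osculating parabola has minimum $-\epsilon t_\epsilon^2\le\inf\hat U$, so $\hat U$ satisfies (C).

Apply Theorem 2.1 to $\hat U$. Each interval between kinks contains a bounded number of pieces, so each $\mathcal C_k$ has a representation of bounded size. The error bound follows from $|\mathcal Q(q,x)|\le\bar w\|q\|$. □
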